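# The Kernel Spatial Scan Statistic on Pure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel spatial scan statistic (KSSS) of Han, Matheny and Phillips maximizes a log-likelihood ratio over all epicenters of a Gaussian kernel. We ask how large it is when there is no anomaly. With a fixed bandwidth and a fixed study region one might expect it to stay bounded. We show that it diverges, at a rate set by the shape of the region's boundary. For the Bernoulli model we prove a Gumbel limit law for every convex region in every dimension $d\ge2$. On $n$ points in the plane, the statistic grows like $2\log\log\log n$ for a polygon and like $\frac14\log\log n$ for a smooth oval. For the Gaussian model the rates are $2\log\log n$ and $\frac13\log n$, and we show that they also give the sharp detection boundary.

## 1 Introduction

We study the null distribution of the kernel spatial scan statistic [HMP19]. This distribution decides whether a reported anomaly is significant.

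The statistic takes points $B=\{x_1,\dots,x_n\}\subset\mathbb R^d$ with measured values $m_i$. An anomaly with epicenter $c$ and bandwidth $r$ gives the value at $x$ the mean
$$g(x)=q+(p-q)K_c(x),\qquad K_c(x)=\exp(-|x-c|^2/r^2).$$
Let $\ell$ be the log-likelihood of this model, not divided by $n$, and let $\ell_0$ be that of a constant mean. Then
$$\Phi(K_c)=\sup_{p\ge q}\ell(p,q,K_c)-\sup_q\ell_0(q),\qquad \Phi^*=\sup_{c\in\mathbb R^d}\Phi(K_c).$$
We fix $r$, which is the main case in [HMP19].

**Epicenters off the map.** If $c$ is confined to a fixed box around the data, as in the grid algorithms of [HMP19], the statistic is bounded in probability under the null. But the definition allows any epicenter, and a pollution source need not lie in the region surveyed. Seen from a distant $c$, the kernel concentrates on a thin cap of the region. Disjoint caps give nearly independent tests, and a round boundary has many more of them than a polygon has.

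**Related Work on Null Distributions.** Over a compact set of nuisance parameters, a likelihood ratio is governed by the maximum of a Gaussian field, whose tail is given by a tube volume [Hot39, Dav77]. Scan thresholds are derived this way in [SW95, PL05, SF26]. Gumbel laws are known for scans over boxes [Kab11, SA14], where the growth comes from many small windows.

Divergence caused by a noncompact parameter was found by Hartigan [Har85] for normal mixtures, with a Gumbel law in [LS04]. Fukumizu [Fuk03] derived divergence from nearly orthogonal scores, an idea we reuse, and [HF08] treats Gaussian units of free width. We know of no earlier growth rate or limit law for the unrestricted KSSS.

The metric we meet is the Hessian metric of a log-Laplace transform, whose local regularity underlies the entropic barrier [BE14]. Our volume formulas parallel known ones for floating bodies [BL88, Sch91] and for Hilbert and Funk geometries [BBV10, VW18, FVW23]. We borrow the flag decomposition and the slicing argument from that literature.

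**Our contributions, and their challenges.** Section 2 expresses the null behavior of $\Phi^*$ through a single *scan volume*. Section 3 computes that volume. The resulting leading terms of $\Phi^*$ are:

| Model | Polytope | Smooth, positive curvature |
|---|---|---|
| Bernoulli | $d\log\log\log n$ | $\frac{d-1}{4}\log\log n$ |
| Gaussian | $d\log\log n$ | $\frac{d-1}{d+1}\log n$ |

Every convex region lies between the two columns.

The first challenge is that the limiting Gaussian field is not stationary, and we assume no regularity of the boundary. We show that it is nevertheless uniformly regular in its own metric, and derive a differential equation for the law of its maximum.

The second challenge is to find where the scan effectively stops. In the Bernoulli model, the constraint $p\le1$ stops it at distance $r\sqrt{\frac12\log n}$. In the Gaussian model, it continues until the caps contain single data points.

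## 2 Derivation of the Null Distribution

**General derivation.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior. The $x_i$ are iid from a density $f$ that is continuous and positive on $\Omega$. Under the null, the $m_i$ are iid with mean $q_0$ and variance $\sigma^2>0$, independent of $B$. Put $\xi_i=(m_i-q_0)/\sigma$.

Constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\Omega,f,r,q_0$. "Whp" means with probability tending to 1. We write $D_R=\{c:|c|\le R\}$.

Using the inner product of $L^2(f)$, define
$$k_c=\frac{K_c}{\|K_c\|},\qquad \rho(c,c')=\langle k_c,k_{c'}\rangle,\qquad a_c=\langle k_c,1\rangle,\qquad \tilde k_c=\frac{k_c-a_c}{\sqrt{1-a_c^2}}.$$

**The scan volume.** Let $\mu_c$ be the distribution with density $k_c^2f$, and let $\Sigma_c$ be its covariance matrix. Set
$$\nu(dc)=(2/r^2)^d\sqrt{\det\Sigma_c}\;dc,\qquad V(R)=\nu(D_R).$$
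Let $x_c$ maximize $c\cdot x$ over $\Omega$, and call $\delta_c(x)=(4/r^2)\,c\cdot(x_c-x)$ the *depth* of $x\in\Omega$. Let $v(c)$ be the fraction of the volume of $\Omega$ in the *cap* $\{\delta_c\le1\}$. Finally, set
$$W_n=\nu\{c: v(c)\ge1/n\},\qquad b(V)=\log V+\tfrac{d-1}2\log\log V-\log\big(2\pi^{(d+1)/2}\big).$$

The problem is invariant under a change of length unit, so **all proofs take $r=2$**. Then, with $\Lambda(c)=\log\int_\Omega e^{c\cdot x-|x|^2/2}f(x)\,dx$,
$$k_c(x)^2=e^{c\cdot x-|x|^2/2-\Lambda(c)},\qquad \Sigma_c=\nabla^2\Lambda(c),\qquad \log\rho(c,c')=\Lambda\big(\tfrac{c+c'}2\big)-\tfrac{\Lambda(c)+\Lambda(c')}2.\tag{1}$$
The structural lemmas are proved in Appendix A.

### 2.1 Bernoulli

Here $m_i\in\{0,1\}$ and $0\le q\le p\le1$. The continuous and binary settings of [HMP19] coincide for this model.

**Theorem 2.1.** *Let $R_n=r\sqrt{\frac12\log n}$. Under the null, for every real $y$,*
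$$\Pr\big[\Phi^*-b(V(R_n))\le y\big]\to\exp(-e^{-y}).$$
*The supremum of $\Phi(K_c)$ over any fixed bounded set of centers is $O_P(1)$.*

Since $V(R_n)\to\infty$ (Lemma 3.3), the epicenter fitted to noise leaves every bounded set whp.

*Proof.* Now $R_n=\sqrt{2\log n}$. Let $\Delta=\max_\Omega|x|$ and $R_\pm=R_n\pm(\Delta+2)$. For a smooth random function $F$, Sobolev's inequality gives
$$\mathsf E\sup_S F^2\lesssim\sum_{|\alpha|\le d}\int_{S+D_1}\mathsf E(\partial^\alpha F)^2.\tag{2}$$

*Far centers.* The log-likelihood is concave in the vector $(g(x_i))_i$. Its tangent at the sample mean $\bar m$, together with $p-q\le1$, gives
$$\Phi(K_c)\le\frac{|F(c)|}{\bar m(1-\bar m)},\qquad F(c)=\sum_i(m_i-\bar m)K_c(x_i).$$
For $|c|\ge R_+-1$ we have $\mathsf E(\partial^\alpha F)^2\lesssim n|c|^{2d}e^{-(|c|-\Delta)^2/2}$. By (2),
$$\mathsf E\sup_{|c|\ge R_+}F^2\lesssim nR_n^{3d}e^{-(R_n+1)^2/2}\to0.$$
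So these centers contribute $o_P(1)$.

*Near centers.* By Lemma A.1, $k_c^2\lesssim(1+|c|)^d$. Each derivative of $\Lambda$ is bounded, being a cumulant of a distribution on $\Omega$. Also $\sup_ca_c<1$ by Lemma A.3. So on $D_{R_++1}$, the function $\tilde k_c(x)$ and each of its $c$-derivatives are bounded by a power of $\log n$. Define
$$X=n^{-1/2}\sum_i\xi_i,\qquad X_c=n^{-1/2}\sum_i\xi_i\tilde k_c(x_i).$$
By (2), there is a power $P_n$ of $\log n$ that whp bounds the following in absolute value throughout $D_{R_+}$:
$$X,\qquad X_c,\qquad \nabla X_c,\qquad n^{-1/2}\sum_i\big(\xi_i^2\tilde k_c(x_i)^j-\langle\tilde k_c^{\,j},1\rangle\big)\quad(j=0,1,2).$$

Write $g=q_0+\sigma(\alpha+\beta\tilde k_c)/\sqrt n$, so that $p\ge q$ means $\beta\ge0$. Uniformly for $|\alpha|,\beta\le2P_n$, Taylor expansion gives
$$\ell-\ell_0(q_0)=\sum_i\log\Big(1+\frac{\xi_i(\alpha+\beta\tilde k_c(x_i))}{\sqrt n}\Big)=\alpha X+\beta X_c-\frac{\alpha^2+\beta^2}2+o(1).$$
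By concavity, values outside this box do not increase the maximum. Subtracting the maximum at $\beta=0$ gives, uniformly on $D_{R_+}$,
$$\Phi(K_c)\le\tfrac12(X_c)_+^2+o(1).\tag{3}$$
With (2), this proves the second claim.

Equality holds in (3) whenever $(\alpha,\beta)=(X,(X_c)_+)$ gives rates in $[0,1]$. For $|c|\le R_-$ we have $\|K_c\|\ge e^{-(R_n-2)^2/4}=n^{-1/2}e^{R_n-1}$. Hence $p-q\lesssim P_ne^{-R_n}\to0$ and $q\to q_0$, so the rates are feasible. Therefore
$$\tfrac12\sup_{D_{R_-}}(X_c)_+^2-o_P(1)\le\Phi^*\le\tfrac12\sup_{D_{R_+}}(X_c)_+^2+o_P(1).\tag{4}$$

*Gaussian coupling.* Let $\tilde Z$ be the centered Gaussian field with covariance $\langle\tilde k_c,\tilde k_{c'}\rangle$, which is also the covariance of $X_c$. By (2), its gradient obeys the same bound. So a net of $N=(\log n)^{O(1)}$ points in $D_{R_\pm}$ captures the suprema of both fields to within $1/\log n$ whp.

We use Yurinskii's coupling [Pol02, Ch. 10]. Let $U_i\in\mathbb R^N$ be independent and centered, and let $\tau=N\eta^{-3}\sum\mathsf E|U_i|^3$. Then $\sum U_i$ can be coupled to within $3\eta$ of a centered Gaussian vector with the same covariance, except with probability $O(\tau(1+|\log\tau|/N))$. On our net, $\eta=n^{-1/10}$ gives $\tau\le n^{-1/5}(\log n)^{O(1)}$.

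Thus the suprema of $X_c$ and $\tilde Z_c$ differ by $O_P(1/\log n)$. They are $O_P(\sqrt{\log\log n})$ by Lemmas A.4 and 3.3, so their squares differ by $o_P(1)$. Lemma A.4 now gives both sides of (4) a Gumbel limit, with centerings $b(V(R_\pm))$. These equal $b(V(R_n))+o(1)$ by Lemma A.2(c). ∎

### 2.2 Gaussian

Here $m_i\sim\mathcal N(g(x_i),\sigma^2)$, with $\sigma$ known and $p\ge q$ real. This is the continuous setting of [HMP19]. Subtract from the vector $(K_c(x_i))_i$ its mean, and normalize the result to a unit vector $\psi_c$. Least squares gives
$$\Phi(K_c)=\tfrac12(\xi\cdot\psi_c)_+^2.$$

**Theorem 2.2.** *Under the null, $\Phi^*=\log W_n+O_P(\log\log W_n)$.*

*Proof.* Let $u=\sqrt{2\log W_n}$, and condition on a set $B$ satisfying Lemma A.5.

The vectors $\psi_c$ have a $u^{-2}$-net of size $W_nu^{O(1)}$. By a union bound, the maximum of $\xi\cdot\psi$ on this net is whp at most $u+O(\log u/u)$. By Dudley's entropy bound, passing from the net to all $c$ costs in expectation at most
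$$C\int_0^{u^{-2}}\sqrt{u^2+\log(u/\varepsilon)}\,d\varepsilon\lesssim1/u.$$

Conversely, there are $J=\lceil W_nu^{-C}\rceil$ vectors $\psi_{c_j}$ with pairwise inner products at most $\varrho=Cu^{-3}$. By Slepian's inequality, $\max_j\xi\cdot\psi_{c_j}$ stochastically dominates $\sqrt{1-\varrho}\,\max_{1\le j\le J}N_j+\sqrt\varrho\,N_0$, where the $N_j$ are independent standard normals. This variable is $u+O_P(\log u/u)$. Squaring the two bounds proves the theorem. ∎

No other test avoids this growth. Define the *energy* of an anomaly as $\mathcal E=\sum_i(g(x_i)-\bar g)^2/(2\sigma^2)$, where $\bar g$ is the average of the $g(x_i)$.

**Corollary 2.3.** *Fix $\varepsilon\in(0,1)$. The following hold conditionally on $B$, whp over $B$.*

1. *The test $\Phi^*>(1+\varepsilon/2)\log W_n$ has vanishing error probabilities, uniformly over anomalies with $\mathcal E\ge(1+\varepsilon)\log W_n$.*
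2. *Against anomalies with $\mathcal E=(1-\varepsilon)\log W_n$, every test has type I error plus worst-case type II error at least $1-o(1)$.*

*Proof.* At the true center, $\xi\cdot\psi_c\sim\mathcal N(\sqrt{2\mathcal E},1)$. With Theorem 2.2, this proves the first claim.

For the second, let $\lambda=\sqrt{2\mathcal E}$ and $t=\sqrt{2\log J}$, so that $t-\lambda\to\infty$. The mean vectors $q_0+\sigma\lambda\psi_{c_j}$ are anomalies of energy $\mathcal E$. Their uniform mixture has likelihood ratio $L=J^{-1}\sum_je^{\lambda\xi\cdot\psi_{c_j}-\lambda^2/2}$. Let $L'$ keep only the terms with $\xi\cdot\psi_{c_j}\le t$. Under the null, $\mathsf EL'=\Pr[N_0\le t-\lambda]\to1$. Separating diagonal and off-diagonal terms,
$$\mathsf EL'^2\le e^{-(t-\lambda)^2/2}+e^{\lambda^2\varrho}\to1.$$
Since $L\ge L'$ and $\mathsf EL=1$, we get $\mathsf E|L-1|\to0$. So the total variation distance between the mixture and the null vanishes. ∎

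## 3 Computing the Scan Volume

Of the appendix, this section uses only Lemma A.1.

### 3.1 Polytopes

A *flag* is a chain of faces $F_0\subset\dots\subset F_{d-1}$ with $\dim F_j=j$.

**Lemma 3.1.** *If $\Omega$ is a polytope with $\mathcal F$ flags, then $V(R)\sim\dfrac{\mathcal F}{2^d\,d!}\log^dR$ and $W_n\asymp\log^dn$.*

*Proof.* Fix a vector in the relative interior of the normal cone of each proper face. A flag then gives a basis $e_0,\dots,e_{d-1}$. The cones $\{c=\sum t_je_j: t_j\ge0\}$ form the barycentric subdivision of the normal fan, so they tile $\mathbb R^d$.

Fix a flag, and put $y_j(x)=\delta_{e_j}(x)$, which vanishes on $\Omega$ exactly along $F_j$. On the flag's cone,
$$\delta_c=\sum_j t_jy_j,\qquad \nu(dc)=2^{-d}\sqrt{\det\mathrm{Cov}_{\mu_c}(y)}\,dt.$$
Substituting $t_j=R^{\alpha_j}$ gives
$$\nu(dc)=2^{-d}(\log R)^d\,\Gamma_R(\alpha)\,d\alpha,\qquad\Gamma_R=\sqrt{\det\mathrm{Cov}_{\mu_c}(t_0y_0,\dots,t_{d-1}y_{d-1})}.$$

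For $i\le j$ we have $y_j\lesssim y_i$ on $\Omega$, as one checks at the vertices. So $\tau_jy_j\lesssim1+\delta_c$, where $\tau_j=\max(1,t_0,\dots,t_j)$. Lemma A.1(a) and Hadamard's inequality give $\Gamma_R\lesssim\prod_jt_j/\tau_j$. Thus $\Gamma_R\to0$ almost everywhere outside the set $0<\alpha_0<\dots<\alpha_{d-1}$. Also $\Gamma_R\lesssim\prod_j\min(1,e^{\alpha_j})$ for $R\ge e$.

Now suppose $0<\alpha_0<\dots<\alpha_{d-1}$. Choose $w_i$ in the relative interior of $F_i$, with $F_d=\Omega$. The point $x=w_0+\sum_{i\ge1}\lambda_i(w_i-w_0)$ has $y_j(x)=\sum_{i>j}\lambda_iy_j(w_i)$, with positive coefficients. Fix positive values for the $t_jy_j$. Back substitution shows that all $\lambda_i$ are eventually positive and small, so $x\in\Omega$ and $x\to w_0$. By dominated convergence, the variables $t_jy_j$ converge under $\mu_c$, with their moments, to independent unit exponentials. Hence $\Gamma_R\to1$.

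For large $R$, the constraint $|c|\le R$ implies $\max\alpha_j\le2$, and it tends to the constraint $\max\alpha_j<1$. By dominated convergence, each flag contributes $(1+o(1))2^{-d}(\log R)^d/d!$.

Finally, Lemma A.1(c) gives, for any convex $\Omega$,
$$V(n^{1/d}/C)\le W_n\le V(Cn),\tag{5}$$
which yields the bound on $W_n$. ∎

### 3.2 Smooth Regions

**Lemma 3.2.** *If $\partial\Omega$ is $C^2$ with positive Gauss curvature $\kappa$, then*
$$V(R)\sim\frac1{d-1}\sqrt{\frac{d+1}2}\,\Big(\frac R{r^2}\Big)^{(d-1)/2}\int_{\partial\Omega}\sqrt\kappa,\qquad W_n\asymp n^{(d-1)/(d+1)}.$$

*Proof.* Let $c=te$ with $|e|=1$. At $x_c$, let $y'\in\mathbb R^{d-1}$ be the principal tangent coordinates, each multiplied by $\sqrt{t\kappa_j}$, where $\kappa_j$ is the corresponding principal curvature. Let $y_d=\delta_c$.

In these coordinates, $\Omega$ lies in $\{y_d\ge|y'|^2/C\}$ and converges locally to $\{y_d\ge|y'|^2/2\}$, uniformly in $e$. So $\mu_c$ converges, with its moments, to the law in which $y'$ is standard normal and $y_d-|y'|^2/2$ is an independent unit exponential. That law has covariance $\mathrm{diag}(1,\dots,1,\frac{d+1}2)$. Hence
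$$\det\Sigma_c\sim\frac{d+1}{2\kappa(x_c)\,t^{d+1}},\qquad v(c)\asymp t^{-(d+1)/2}.$$
Integrate in polar coordinates, using that the Gauss map has Jacobian $\kappa$. This gives the formula for $V$, and $W_n\asymp V(n^{2/(d+1)})$. ∎

### 3.3 Arbitrary Convex Regions

**Lemma 3.3.** *For every $\Omega$, and for large $R$ and $n$,*
$$\log^dR\lesssim V(R)\lesssim R^{(d-1)/2},\qquad\log^dn\lesssim W_n\lesssim n^{(d-1)/(d+1)}.$$

*Proof.* The mean map $c\mapsto\bar x_c=\nabla\Lambda(c)$ of the exponential family $\mu_c$ is a diffeomorphism onto the interior of $\Omega$, with Jacobian $\det\Sigma_c$. By Lemma A.1(a), $\delta_c(\bar x_c)\lesssim1$. In particular, $\bar x_c$ is within $C/|c|$ of $\partial\Omega$.

*Upper bounds.* The image of $D_R\setminus D_{R/2}$ has volume $\lesssim1/R$. Cauchy–Schwarz gives $\nu(D_R\setminus D_{R/2})\lesssim\sqrt{R^d/R}$. Summing over dyadic shells bounds $V$.

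Lemma A.1(b) places the cap of $c$ inside $x_c+\Sigma_c^{1/2}D_C$, so $\sqrt{\det\Sigma_c}\gtrsim v(c)$. If $v(c)\le2\eta$, then $\bar x_c$ lies in a halfspace cutting volume $O(\eta)$ from $\Omega$. The set of all such points has volume $O(\eta^{2/(d+1)})$ [BL88]. Thus $\nu\{\eta\le v\le2\eta\}\lesssim\eta^{2/(d+1)-1}$. Summing over dyadic $\eta\ge1/n$ bounds $W_n$.

*Lower bounds.* A centered variable with unit variance and bounded fourth moment has essential supremum $\gtrsim1$. By Lemma A.1, this applies to every standardized linear functional under $\mu_c$. So $\Omega\supset\bar x_c+\Sigma_c^{1/2}D_{1/C}$.

For a convex body $P$, let $A_P(x)=\mathrm{vol}(P\cap(2x-P))$. We have shown that $\sqrt{\det\Sigma_c}\lesssim A_\Omega(\bar x_c)$. Changing variables,
$$V(R)\gtrsim I(\Omega,C/R),\qquad I(P,\eta)=\int_{x\in P:\ \mathrm{dist}(x,\partial P)\ge\eta}\frac{dx}{A_P(x)}.$$

Suppose $P\subset\mathbb R^j$ has diameter at most 1 and contains a ball of radius $\varepsilon$. We claim that
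$$I(P,\varepsilon^{\theta_j})\ge2^{-j}\log^j(1/\varepsilon),\qquad \theta_1=2,\quad\theta_j=3\theta_{j-1}+3.$$
For $j=1$, integrate $1/(2y)$ over $[\varepsilon^2,\varepsilon]$.

For $j>1$, let $P_y$ be the section at height $y\in[\varepsilon^2,\varepsilon]$ above a lowest point of $P$. Shrinking the given ball toward that point gives a ball of radius $\varepsilon^3$ inside $P$, centered on $P_y$. By convexity, a point at distance $\eta$ from the relative boundary of $P_y$ is then at distance at least $\eta\varepsilon^3$ from $\partial P$. Also $A_P(x)\le2yA_{P_y}(x)$, because the central section of a symmetric convex body is the largest among parallel sections. So
$$I(P,\varepsilon^{\theta_j})\ge\int_{\varepsilon^2}^\varepsilon I(P_y,\varepsilon^{3\theta_{j-1}})\frac{dy}{2y},$$
and the claim follows by induction.

Applied to a rescaled $\Omega$, the claim bounds $V$ from below. Then (5) bounds $W_n$. ∎

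## 4 Examples

Let $d=2$, and write $\log^{(j)}$ for the $j$-fold logarithm.

**Polygons.** A convex $k$-gon has $2k$ flags, so $V(R_n)\sim\frac k{16}(\log^{(2)}n)^2$. In the Bernoulli model,
$$\Phi^*-2\log^{(3)}n-\tfrac12\log^{(4)}n-\log\frac{k}{8(2\pi)^{3/2}}$$
converges to the standard Gumbel law. Only the number of corners enters. The angles, side lengths, population density, base rate and bandwidth all drop out.

**Ovals.** For a smooth region with positive curvature, the same limit holds for
$$\Phi^*-\tfrac14\log^{(2)}n-\tfrac12\log^{(3)}n-\log\frac{\sqrt3\int_{\partial\Omega}\sqrt\kappa}{2^{11/4}\pi^{3/2}\sqrt r}.$$

**Calibration.** The Bernoulli rates are extremely slow, and we do not propose these limits as finite-sample approximations. In the Gaussian model the effect is much larger. On a disk, the critical value is $(\frac13+o(1))\log n$, however wide the fixed kernel is. A threshold simulated on a subsample of fixed size therefore has false alarm probability tending to 1 on the full data.

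## 5 Conclusion

Even at a fixed bandwidth, the KSSS solves a growing multiple testing problem, located at the boundary of the study region. The scan volume measures its size. It gives the limit law in the Bernoulli model, and the growth rate and detection boundary in the Gaussian model. We have not obtained a limit law for the Gaussian model. We have also not treated the Poisson model, the binary Gaussian setting, or nonconvex regions.

## Appendix A: Approximating the Null Field

We keep $r=2$. Define
$$\|h\|_c=\tfrac12\sqrt{h^\top\Sigma_ch},\qquad E_c(t)=\{c+h:\|h\|_c\le t\}.$$
The *chart at $c$* is the map $z\mapsto c+2\Sigma_c^{-1/2}z$. It identifies $E_c(t)$ with $\{|z|\le t\}$.

### A.1 Spatial Structure of the Kernels

**Caps.** We first show that $\mu_c$ behaves like the uniform distribution on its cap.

**Lemma A.1.** *For all $c,h\in\mathbb R^d$, $x\in\Omega$ and $\lambda\ge1$:*

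- (a) $\mathrm{vol}\{\delta_c\le\lambda\}\lesssim\lambda^dv(c)$, $\ k_c^2\asymp e^{-\delta_c}/v(c)$, *and* $\mathsf E_{\mu_c}e^{\delta_c/2}\lesssim1$.
- (b) $|h\cdot(x-x_c)|\lesssim\|h\|_c(1+\delta_c(x))$.
- (c) $\|c\|_c\lesssim1$, $\ |h|\lesssim(1+|c|)\|h\|_c$, *and* $(1+|c|)^{-d}\lesssim v(c)\lesssim(1+|c|)^{-1}$.
- (d) $v(c/\lambda)\gtrsim\min\{1,\lambda v(c)\}$.

*Proof.* Let $Q$ be the cap. Convexity gives $\{\delta_c\le\lambda\}\subset x_c+\lambda(Q-x_c)$. Hence $\int_\Omega e^{-a\delta_c}\asymp v(c)$ for each fixed $a>0$, and (a) follows from (1).

Let $w$ be the length of the range of $h\cdot x$ on $Q$. The same inclusion gives $|h\cdot(x-x_c)|\le w(1+\delta_c(x))$, so $\|h\|_c\lesssim w$. Conversely, shrink $Q$ by a factor 4 toward a maximizer and toward a minimizer of $h\cdot x$. Both copies have $\mu_c$-mass $\gtrsim1$, and $h\cdot x$ differs by at least $w/2$ between them. So $\|h\|_c\asymp w$, which proves (b).

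For $h=c$ we have $w\le1$. Also, $Q$ lies in a slab of width $1/|c|$, and it contains a copy of $\Omega$ scaled by $(1+|c|\,\mathrm{diam}\,\Omega)^{-1}$. This proves (c).

For (d), let $\phi$ be the density of $\delta_c$ under the uniform distribution on $\Omega$, with support $[0,T]$. By Brunn's theorem, $\phi^{1/(d-1)}$ is concave there. So $\phi(y')\ge2^{1-d}\phi(y)$ for $y\le y'\le T/2$. If $\lambda\le T/2$, then
$$v(c/\lambda)=\lambda\int_0^1\phi(\lambda y)\,dy\ge2^{1-d}\lambda v(c).$$
Otherwise, $\{\delta_c\le\lambda\}$ contains a half-size copy of $\Omega$. ∎

**Cells.** All charts are regular with the same constants.

**Lemma A.2.** *There is a constant $s>0$ such that the following hold uniformly in $c$.*

- (a) *Work in the chart at $c$, and let $c'$ have coordinate $z$ with $|z|\le4s$. Then $\|\cdot\|_{c'}/\|\cdot\|_c$ and $d\nu/dz$ are $1+O(|z|)$ and lie in $[\frac12,2]$. Each derivative of $\rho$ on $E_c(4s)^2$ is bounded. The function $\rho(c,\cdot)$ is at least $\frac12$ and has Hessian $-I+O(|z|)\preceq-I/2$.*
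- (b) *For $c'\in E_c(s)$ we have $|\delta_{c'}-\delta_c|\le\frac12(1+\delta_c)$, $\ v(c')\asymp v(c)$, and $|c'-c|\le\frac12(1+|c|)$.*
- (c) *$\nu(\lambda S)\le\lambda^C\nu(S)$ for $\lambda\ge1$ and Borel sets $S$.*
- (d) *For $t\le s$, a bounded set $S$ is covered by $\lesssim t^{-d}\nu\big(\bigcup_{c\in S}E_c(s)\big)$ sets $E_c(t)$ with $c\in S$.*

We call $E_c(s)$ the *cell* of $c$.

*Proof.* In the chart, $\Lambda$ is an affine function plus $\log\mathsf E_{\mu_c}e^{z\cdot\zeta}$, where $\zeta=2\Sigma_c^{-1/2}(x-\nabla\Lambda(c))$. The vector $\zeta$ is centered with covariance $4I$, and $|\zeta|\lesssim1+\delta_c$ by Lemma A.1. So on a fixed small ball, this logarithm is $2|z|^2+O(|z|^3)$, and each of its derivatives is bounded uniformly in $c$. With (1), this gives (a).

For (b), take $s$ so small that $|(c'-c)\cdot(x-x_c)|\le\frac14(1+\delta_c(x))$. Then $c'\cdot(x_c-x)$ is within $\frac14(1+\delta_c(x))$ of $\delta_c(x)$, and its minimum on $\Omega$ lies in $[-\frac14,0]$. Subtracting this minimum gives $\delta_{c'}$, which proves the first bound. The second follows from $v(c')\asymp\int e^{-\delta_{c'}}$, and the third from Lemma A.1(c).

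By (a) and $\|c\|_c\lesssim1$, we have $\det\Sigma_{(1+\varepsilon)c}=(1+O(\varepsilon))\det\Sigma_c$ for small $\varepsilon$. Iterating gives $\det\Sigma_{\lambda c}\le\lambda^C\det\Sigma_c$, and so (c).

For (d), take a maximal disjoint family of sets $E_c(t/8)$ with $c\in S$. By (a), each has measure $\asymp t^d$, and the corresponding sets $E_c(t)$ cover $S$. ∎

**Decay of correlation.**

**Lemma A.3.**

- (a) *$\rho(c,\cdot)\le1-s^2/4$ outside the cell of $c$. For $\eta\in(0,1)$, the set $\{\rho(c,\cdot)\ge\eta\}$ is covered by $C\eta^{-C}$ cells.*
- (b) *$a_c\lesssim\rho(0,c)$ and $a_c\le1-1/C$. Whp, the second bound also holds for all $c$ when $f$ is replaced by the empirical measure of $B$.*

*Proof.* Along a line parametrized by $t$, formula (1) reads
$$-\log\rho(t_1,t_2)=\tfrac12\int_{t_1}^{t_2}\min(t-t_1,t_2-t)\,\Lambda''(t)\,dt.$$
So $-\log\rho$ is superadditive over consecutive segments. On $\partial E_c(s)$ we have $\rho(c,\cdot)\le1-s^2/4$ by Lemma A.2(a), which proves the first claim.

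Now walk straight from $c$ to $c'$, each step ending on the boundary of the current point's cell or at $c'$. If $\rho(c,c')\ge\eta$, superadditivity allows at most $1+4s^{-2}\log(1/\eta)$ steps. A step that starts in a cell $E_w(s)$ ends in $E_w(3s)$, which is covered by $C$ cells. So $C^j$ cells cover everything reachable in $j$ steps. This proves (a).

The first bound in (b) holds because $k_0\gtrsim1$. For the second, let $\Omega$ contain the ball of radius $4\beta$ about $o$. Let $e$ be the unit vector from $c$ toward $o$, chosen arbitrarily if $c=o$. On the $\beta$-ball about $o$, the function $K_c$ is at least $e^{3\beta^2/4}$ times its maximum on the $\beta$-ball about $o+3\beta e$. So $|k_c-1|\gtrsim1$ throughout one of the two balls, and $2-2a_c=\|k_c-1\|^2\gtrsim1$. We used only that every $\beta$-ball in $\Omega$ has mass $\gtrsim1$, which holds whp for the empirical measure. ∎

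### A.2 The Maximum of the Gaussian Field

Let $\mathbb W$ be the isonormal Gaussian process on $L^2(f)$. Let $Z_c=\mathbb W(k_c)$ and $\tilde Z_c=\mathbb W(\tilde k_c)$, taking smooth versions.

**Lemma A.4.** *As $R\to\infty$, the variable $\frac12\sup_{D_R}(\tilde Z_c)_+^2-b(V(R))$ converges to the standard Gumbel law.*

The proof counts high peaks and conditions on one of them, in the spirit of [Ald89] and of the implicit formulas for the law of a maximum in [AW09].

*Proof.* Write $V=V(R)$, and let $u\to\infty$ solve
$$V(2\pi)^{-(d+1)/2}u^{d-1}e^{-u^2/2}=1.$$
Then $u^2/2=b(V)+o(1)$. Put $Y_c=u(Z_c-u)$, $M=\max_{D_R}Y$, and $F_R(y)=\Pr[M\le y]$. We first show that $F_R(y)\to\exp(-e^{-y})$.

Lemma A.2(a), Sobolev's inequality and Borell's inequality give, in every chart,
$$\Pr\big[\|Z\|_{C^3(E_c(3s))}>t\big]\le Ce^{-t^2/C}.\tag{6}$$
Let $G_c$ be the gradient of $Z$ at $c$ in the chart at $c$. It is standard normal and independent of $Z_c$. The residual field $Q^c=Z-Z_c\,\rho(c,\cdot)$ is also independent of $Z_c$, and it satisfies (6). Call $c$ *sharp* if
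$$|Z_c-u|\le1\quad\text{and}\quad\|Q^c\|_{C^2(E_c(s))}\le u^{1/10}.$$
Define a predicted peak height and a random measure by
$$H_c=Y_c+\tfrac12|G_c|^2,\qquad\Pi(dc)=\frac{u^d}{\mathrm{vol}(D_1)}\,\mathbf 1\{|G_c|\le1\}\,\nu(dc).$$

*Step 1: a sharp point has one peak nearby, of unit mass.* Let $c$ be sharp. On its cell,
$$\nabla^2Z=-u\big(I+O(|z|+u^{-9/10})\big)\preceq-uI/3,\qquad|\nabla Z(0)|\le u^{1/10}.$$
So $Z$ has a unique maximizer $c^*$ on the cell, with coordinate $z^*$. Both $c^*$ and the set $U=\{c'\in E_c(s):|G_{c'}|\le1\}$ lie in $E_c(Cu^{-9/10})$. There,
$$|G|=(1+o(1))\,u|z-z^*|,\qquad Y=Y_{c^*}-\tfrac12(1+o(1))\,u^2|z-z^*|^2.$$
Hence, with deterministic error terms,
$$\Pi(E_c(s))=\Pi(U)=1+o(1),\qquad H=Y_{c^*}+o(1)\ \text{ on }U.\tag{7}$$

*Step 2: for fixed $y$, whp every $c\in D_R$ with $Y_c>y$ is sharp.* By Lemma A.2, we can cover $D_R$ by $Vu^{O(1)}$ sets $E_w(u^{-5})$. For each center $w$,
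$$\Pr[Y_w>y-1]\le u^{O(1)}/V,\qquad\Pr[Z_w>u+\tfrac12]\le u^{O(1)}e^{-u/2}/V.$$
Apply (6), the independence of $Q^w$ and $Z_w$, and a union bound. Whp, every $w$ satisfies the following on $E_w(3s)$:

- $Z_w\le u+\frac12$ and $\|Z\|_{C^3}\le u^2$;
- if $Y_w>y-1$, then $\|Q^w\|_{C^2}\le\frac12u^{1/10}$.

For $c\in E_w(u^{-5})$, both $|Z_c-Z_w|$ and $\|Q^c-Q^w\|_{C^2}$ are then $O(u^{-3})$. The two charts are isometric up to a factor $1+o(1)$. The claim follows.

*Step 3: first moments.* By the definition of $u$, the density of $(H_c,G_c)$ at $(h,\gamma)$ is
$$u^{-d}V^{-1}e^{-h}\exp\big(-(h-|\gamma|^2/2)^2/(2u^2)\big).\tag{8}$$
So $\mathsf E\,\Pi\{c\in S:H_c>y\}\le e^{-y}\nu(S)/V$.

Put $\varepsilon=u^{-1/2}$. On the event of Step 2, if $M>y$, then any maximizer is sharp. By (7) and Lemma A.1(c), the set $\{H>y-1\}$ then has $\Pi$-mass at least $\frac12$ within Euclidean distance $o(\varepsilon R)$ of that maximizer. By Lemma A.2(c), the shell $D_{(1+2\varepsilon)R}\setminus D_{(1-2\varepsilon)R}$ has $\nu$-measure $o(V)$. Markov's inequality gives
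$$\Pr[M>y]\le Ce^{-y}+o(1),\qquad\Pr[M>y\text{ and some maximizer lies outside }D_{(1-\varepsilon)R}]\to0.\tag{9}$$

*Step 4: a peak does not affect the rest of the field.* Let $M_c$ be the supremum of $Y$ on $D_R\setminus E_c(s)$. Conditionally on $(H_c,G_c)=(h,\gamma)$, the field has the law of
$$Z'=Z+\Big(u+\frac{h-|\gamma|^2/2}u-Z_c\Big)\rho(c,\cdot)+(\gamma-G_c)\cdot\chi,\qquad\chi(c')=\mathrm{Cov}(G_c,Z_{c'}).$$
Here $\chi(c')$ is the gradient at $c$ of $\rho(\cdot,c')$. That function is nonnegative, and its second derivatives on the cell of $c$ are bounded by Cauchy–Schwarz. Moving a distance $s\sqrt{\rho(c,c')}$ against the gradient therefore shows that $|\chi(c')|\lesssim\sqrt{\rho(c,c')}$.

Where $\rho(c,\cdot)<u^{-4}$, we get $\sup|Z'-Z|=O_P(u^{-2})$.

The remaining set contains the cell of $c$, and is covered by $u^{O(1)}$ cells by Lemma A.3. On it, $\sup|Z|=O_P(\sqrt{\log u})$ by (6). On its part outside the cell of $c$, we also have $Z'\le(1-s^2/4)u+O_P(\sqrt{\log u})$. So whp this set contributes no value near $u$ to either maximum.

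Finally, the residual of $Z'$ is $Q^c+(\gamma-G_c)\cdot\chi$, whose $C^2$ norm on the cell is $O_P(1)$. Thus $c$ is conditionally sharp whp, and for fixed $\eta>0$,
$$F_R(t-\eta)-o(1)\le\Pr[M_c\le t\mid H_c=h,G_c=\gamma]\le F_R(t+\eta)+o(1).\tag{10}$$
These statements are uniform over $c\in D_R$, $|\gamma|\le1$, and bounded $h$ and $t$.

*Step 5: the equation for the limit.* Fix $y_1<y_2$ and a small $\eta>0$. Define
$$\begin{aligned}\mathcal A_+&=\{c\in D_R:\ y_1-\eta<H_c\le y_2+\eta,\ M_c\le H_c+\eta\},\\ \mathcal A_-&=\{c\in D_{(1-\varepsilon)R}\text{ sharp}:\ y_1+\eta<H_c\le y_2-\eta,\ M_c\le H_c-\eta\}.\end{aligned}$$

Suppose $y_1<M\le y_2$. Outside an event of vanishing probability, the maximizer is sharp and lies in $D_{(1-\varepsilon)R}$. Its set $U$ is then contained in $\mathcal A_+$, so $\Pi(\mathcal A_+)\ge1-o(1)$.

Conversely, suppose $c\in\mathcal A_-$ and $|G_c|\le1$. By (7), $c^*$ is the unique maximizer on $D_R$, and $y_1<M\le y_2$. All such points $c$ are close to this one maximizer, so they lie in the cell of any one of them. Hence, deterministically,
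$$\Pi(\mathcal A_-)\le(1+o(1))\mathbf 1\{y_1<M\le y_2\}.$$

Taking expectations with (8) and (10) gives
$$\int_{y_1+\eta}^{y_2-\eta}e^{-h}F_R(h-2\eta)\,dh-o(1)\le F_R(y_2)-F_R(y_1)\le\int_{y_1-\eta}^{y_2+\eta}e^{-h}F_R(h+2\eta)\,dh+o(1).$$
By Helly's theorem, every sequence of the $F_R$ has a pointwise convergent subsequence. Letting $\eta\to0$, its limit $F$ satisfies
$$F(y_2)-F(y_1)=\int_{y_1}^{y_2}e^{-h}F(h)\,dh.$$
So $F(y)=F(\infty)\exp(-e^{-y})$, and $F(\infty)=1$ by (9).

*Step 6: centering.* We have $\tilde Z_c=(Z_c-a_c\mathbb W(1))/\sqrt{1-a_c^2}$. Where $\rho(0,c)\ge u^{-2}$, both fields are $O_P(\sqrt{\log u})$, by Lemma A.3 and (6). Elsewhere in $D_R$ we have $a_c\lesssim u^{-2}$, so the fields differ by $O_P(u^{-2})$. Thus
$$\sup_{D_R}\tilde Z=u+M/u+O_P(u^{-2}),$$
and half its square is $b(V)+M+o_P(1)$. ∎

### A.3 Sampling Bounds

**Lemma A.5.** *Let $u=\sqrt{2\log W_n}$. Whp over $B$:*

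- (a) *For every $\varepsilon\in(0,1)$, the set $\{\psi_c:c\in\mathbb R^d\}$ is covered by $W_n(u/\varepsilon)^C$ balls of radius $\varepsilon$.*
- (b) *There are $J=\lceil W_nu^{-C}\rceil$ centers with $\psi_{c_i}\cdot\psi_{c_j}\le Cu^{-3}$ for $i\ne j$.*

*Proof.* Let $\hat k_c$ be the unit vector along $(K_c(x_i))_i$. By Lemma A.3(b), whp the map $\hat k_c\mapsto\psi_c$ is $C$-Lipschitz, and $\psi_c\cdot\psi_{c'}\le C\,\hat k_c\cdot\hat k_{c'}$. So it suffices to treat $\hat k_c$.

Let $N=u^6$ and $S=\{c:v(c)\ge N/n\}$. By Lemma 3.3, $N\to\infty$ and $N/n\to0$. By Lemma A.2(b,d), $S$ is covered by $O(W_n)$ cells with centers $w\in S$. Chernoff bounds and a union bound show that whp, for all these $w$ and all integers $L\ge1$,
$$\#\{i:\delta_w(x_i)\le1\}\gtrsim nv(w),\qquad\#\{i:\delta_w(x_i)\le L\}\lesssim L^dnv(w).\tag{11}$$

*Centers in $S$.* For $c$ in the cell of $w$, the vector $\hat k_c$ is the normalization of
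$$\big(e^{c\cdot(x_i-x_w)/2-|x_i|^2/4}\big)_i.$$
By (11), this vector has squared length $\gtrsim nv(w)$. By Lemma A.1(b), the chart gradient of its $i$th entry is $\lesssim(1+\delta_w(x_i))e^{-\delta_w(x_i)/4}$. The squares of these gradients sum to $\lesssim nv(w)$, again by (11). So $\hat k_c$ is $C$-Lipschitz in the chart, and each cell needs $O(\varepsilon^{-d})$ balls.

*Centers outside $S$.* Write $c=\lambda c'$ with $\lambda\ge1$ and $v(c')=N/n$. Then $c'$ lies in the cell of some $w$ with $nv(w)\lesssim N$. Fix this $w$, and fix $i_0$ with $\delta_w(x_{i_0})\le1$. If $\delta_w(x_i)\ge5$, Lemma A.2(b) gives
$$\frac{K_c(x_i)}{K_c(x_{i_0})}\lesssim e^{-\lambda(\delta_{c'}(x_i)-\delta_{c'}(x_{i_0}))/2}\lesssim e^{-\delta_w(x_i)/4}.$$
By (11), deleting all entries with $\delta_w(x_i)>C\log(N/\varepsilon)$ moves $\hat k_c$ by $O(\varepsilon)$. There remain $T\lesssim N\log^d(N/\varepsilon)$ entries, and which ones remain depends only on $w$ and $\varepsilon$.

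For each pair $i,j$ of remaining entries, consider the hyperplanes
$$\{c:\ \log K_c(x_i)-\log K_c(x_j)=l\varepsilon\},\qquad l\in\mathbb Z,\quad|l|\le1+\varepsilon^{-1}\log(T/\varepsilon).$$
Their arrangement has $(u/\varepsilon)^{O(1)}$ faces. On each face, the ratio of an entry to the largest entry is either at most $\varepsilon/T$ or determined within a factor $e^\varepsilon$. So the normalized vector is determined within $O(\varepsilon)$. Summing over $w$ proves (a).

*Packing.* Lemma A.1(d) gives $\{v\ge1/n\}\subset CN\cdot S$. So $\nu(S)\ge W_nu^{-O(1)}$ by Lemma A.2(c). Each set $\{\rho(c,\cdot)\ge u^{-3}\}$ has measure $u^{O(1)}$ by Lemma A.3(a). We can therefore greedily choose $c_1,\dots,c_J\in S$ with $\rho(c_i,c_j)<u^{-3}$ for $i\ne j$.

By Lemma A.1(a), the sum $\frac1n\sum_lk_{c_i}(x_l)k_{c_j}(x_l)$ has independent terms in $[0,C/N]$, and its mean is $\rho(c_i,c_j)$. By Chernoff bounds, it is at most $2u^{-3}$ for $i\ne j$ and at least $\frac12$ for $i=j$, except with probability $e^{-u^3/C}$ for each pair. There are at most $e^{u^2}$ pairs. So whp $\hat k_{c_i}\cdot\hat k_{c_j}\le4u^{-3}$ for all $i\ne j$, which proves (b). ∎
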